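\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Meta-Learning Can Be as Hard as\\ Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) and its task-robust variant learn an initialization by differentiating through a gradient step. For convex meta-objectives, Collins, Mokhtari and Shakkottai state an $O(1/\epsilon^2)$ rate that depends neither on the dimension $d$ nor on the largest curvature $M$ of the losses. We show that no algorithm has such a guarantee, and we study what replaces it. For one task and a fixed inner step size, $\Theta(\min\{M^2,d\}/\epsilon^2)$ episodes are necessary and sufficient. The number of value, gradient and Hessian queries can be much larger: it is $\Theta(M^2/\epsilon^2)$ for all $M\le d$. Without a curvature bound, the problem is equivalent to minimizing an arbitrary bounded convex function from noisy values alone, up to a logarithmic factor in the dimension. The proof rests on an exact representation of a smoothed convex function as the expected loss after one gradient step. The lower bounds apply to all randomized algorithms. They persist when each episode uses a single convex Lipschitz loss for both adaptation and evaluation.
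\end{abstract}

\section{Introduction}

Gradient-based meta-learning looks for an initialization from which a new problem can be learned in one gradient step \cite{finn17}. The loss after this step is a differentiable function of the initialization, so meta-training can be carried out by stochastic gradient methods. It is natural to expect that the usual advantage of these methods carries over: on convex problems, their cost does not grow with the dimension.

Collins, Mokhtari and Shakkottai \cite{cms} state a strong guarantee of this kind for TR-MAML, their algorithm for minimizing the worst of $n$ task losses. Their Theorem~1 assumes that the task meta-objectives are convex, that the losses are bounded and Lipschitz, and that the Hessians of the training losses are bounded \emph{from below}. Its conclusion is an $O(1/\sqrt T)$ error after $T$ iterations, with no dependence on the dimension or on any upper curvature bound. Such a guarantee would cover arbitrarily sharp approximations of the hinge and absolute losses.

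The proof, however, uses an upper curvature bound implicitly, and repairing it introduces a factor $1+\alpha M$, where $\alpha$ is the inner step size and $M$ is the largest curvature. There are reasons to hope that a better algorithm avoids this factor. A convex $1$-Lipschitz function has second derivative at least $M$ on a set of length at most $2/M$ along any line. Moreover, the inner step changes a $1$-Lipschitz loss by at most $\alpha$, however large $M$ is. In fixed dimension the factor can indeed be removed. We show that in high dimension it cannot, and that a single gradient step can erase the advantage of having derivatives at all.

We make three contributions, summarized in Table~\ref{tab}.
\begin{itemize}
\item We prove that $\Omega(n(1+\alpha^2\min\{M^2,d\})/\epsilon^2)$ episodes from uniformly sampled tasks are needed, even if each episode is revealed completely. Thus Theorem~1 of \cite{cms} fails as stated for every algorithm. For one task and fixed $\alpha$ we give a matching upper bound with no logarithmic loss.
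\item We prove that $\Omega((1+\alpha\min\{M,d\})^2/\epsilon^2)$ value, gradient and Hessian queries are needed. Plain stochastic MAML is therefore query-optimal, in all parameters, whenever $M\le d$. The number of queries can exceed the number of episodes by a factor of order $d$.
\item We reduce noisy zeroth-order minimization of \emph{any} bounded convex function to convex MAML with convex losses, at one function value per query. The reverse reduction is immediate, so the two problems are equivalent.
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity of convex MAML for one task and fixed $\alpha$. For sufficiently large $M$, the last entry is the complexity of zeroth-order convex optimization in the sense of Theorem~\ref{thm:equiv}.}
\label{tab}
\vspace{2mm}
\begin{tabular}{lccc}
\toprule
 & $1\le M\le\sqrt d$ & $\sqrt d\le M\le d$ & $M\ge d$\\
\midrule
Episodes & $\Theta(M^2/\epsilon^2)$ & $\Theta(d/\epsilon^2)$ & $\Theta(d/\epsilon^2)$\\
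Queries & $\Theta(M^2/\epsilon^2)$ & $\Theta(M^2/\epsilon^2)$ & $\Omega(d^2/\epsilon^2)$, $\tilde O(d^3/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
Convergence analyses of MAML usually take $\alpha M$ to be at most a constant \cite{finn19,fallah,ji}. The lower bounds for convex meta-learning in \cite{khodak,saunshi} concern the regret or sample size within a task, and not the cost of meta-training. For worst-case optimization over $n$ distributions, bounds of order $n/\epsilon^2$ are known to be tight up to logarithms \cite{haghtalab,soma,zhang}, but the hard instances involve no adaptation. We know of no earlier lower bound for a convex MAML objective that grows with the inner curvature or the dimension. Derivative-free meta-training was proposed in \cite{song}, and \cite{metz,suh} explain how differentiating through a computation can give noisier estimates than sampling its values. Those works compare particular estimators, whereas our bounds cover all algorithms. Finn and Levine \cite{finn18} showed that one gradient step on a deep network can imitate any learning algorithm. Our reduction is a universality statement of another kind, which preserves convexity and controls what each query reveals.

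For noisy zeroth-order convex optimization, the $\Omega(d^2/\epsilon^2)$ lower bound goes back to \cite{dani,shamir}, and an $\tilde O(d^3/\epsilon^2)$ upper bound follows from \cite{fokkema}. The subject is still moving. Rajaraman and Han \cite{rh} improved the lower bound on cumulative regret, and a recent preprint \cite{cubic} reports an upper bound with dimension exponent $2+1/\sqrt2$. Our proofs use neither of these two results.

We borrow several ideas. Attaching random bits to exponentially many nearly orthogonal directions of a convex function comes from Feldman \cite{feldman}. Rounding to a random point set, so that the rounding error does not depend on the input, is familiar from dithering and channel simulation \cite{li}. The information bounds follow Assouad's method \cite{assouad}, and the episode upper bound uses Catoni's localized priors \cite{catoni}.

\section{Problem Formulation}

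Let $\B$ denote the closed Euclidean unit ball, and fix an inner step size $\alpha\in(0,1]$. The letters $c$ and $C$ denote positive absolute constants whose values may change. An \emph{episode} is a pair $\xi=(f,g)$ of a training loss and a test loss on $\R^d$. A \emph{task} is a distribution $\D_i$ over episodes. The task-robust problem is
\begin{equation}\label{eq:problem}
\min_{w\in\W}\max_{i\in[n]}F_i(w),\qquad F_i(w)=\E_{\xi\sim\D_i}F_\xi(w),\qquad F_\xi(w)=g\big(w-\alpha\nabla f(w)\big).
\end{equation}
The case $n=1$ is MAML, and there we write $F$ for $F_1$. The \emph{error} of $\hat w\in\W$ is its suboptimality in \eqref{eq:problem}. It is at most the duality gap used in \cite{cms}.

\begin{assumption}\label{as:loss}
In every episode, $f$ and $g$ are convex, $1$-Lipschitz and twice continuously differentiable, with $|f(0)|,|g(0)|\le1$ and $\nabla^2f,\nabla^2g\preceq MI$. Here $M\in[1,\infty]$.
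\end{assumption}

\begin{assumption}\label{as:convex}
The known set $\W\subseteq\B$ is compact and convex, and each $F_i$ is convex on $\W$.
\end{assumption}

All adapted points lie in $2\B$, so $|F_\xi|\le3$ on $\W$. These assumptions imply those of \cite[Theorem~1]{cms} with $\hat L=R_{\W}=1$, $\hat B=3$ and $\hat H=0$, for every $M$. In that paper a task is uniform over a finite list of episodes, and both losses of an episode come from one data distribution. Section~\ref{sec:ext} shows that our lower bounds survive both requirements.

We consider two resources. The \emph{episode complexity} $\mathsf E_n(d,M,\epsilon)$ is the least $T$ such that, for every $\W$, some randomized algorithm has expected error at most $\epsilon$ on all admissible problems after $T$ independent draws. As in TR-MAML, a draw consists of a uniform $i\in[n]$ and an episode from $\D_i$. The algorithm sees $i$ and the entire functions $f$ and $g$.

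The \emph{query complexity} $\mathsf Q(d,M,\epsilon)$ is defined in the same way for $n=1$, but counts queries. A query names a point of $\R^d$ and an episode, either fresh or previously used. It returns the values, gradients and Hessians of $f$ and $g$ at that point. Clearly $\mathsf Q\ge\mathsf E_1$. By taking identical tasks, lower bounds for $n=1$ extend to every $n$ and every rule for selecting tasks.

Finally, in \emph{zeroth-order convex optimization} we are given a convex body $\X$ and must minimize an unknown convex function $h:\X\to[0,1]$. A \emph{call} at $x\in\X$ returns an independent Bernoulli variable with mean $h(x)$. Let $\mathsf Z(p,\epsilon)$ be the number of calls needed for expected error at most $\epsilon$, in the worst case over bodies of dimension at most $p$.

\section{Construction}\label{sec:construction}

We now turn a convex function $h$ into a task. The training loss rounds the initialization to a nearby random center, and its gradient writes a codeword for that center into a second block of parameters. The test loss stores a noisy value of $h$ at each codeword. The codewords are far apart even when the centers are close, so derivatives of the test loss say nothing about how $h$ varies.

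Let $\X\subseteq\B$ be a convex body in $\R^p$ and let $h:\X\to[0,1]$ be convex. Let $\rho\in(0,1/2]$, and let $\X_0$ be a nonempty compact convex set with $\X_0+\rho\B\subseteq\X$. Put
\begin{equation}\label{eq:params}
V=\frac{\mathrm{vol}(\tfrac\rho2\B)}{\mathrm{vol}(\X)},\qquad N=\lfloor1/V\rfloor,\qquad q=\lceil64\ln N\rceil,\qquad \tau=\frac{\rho^2}{25600\,p\log_2(2/\rho)}.
\end{equation}
Then $(\rho/2)^p\le V\le2^{-p}$, so $2\le N\le(2/\rho)^p$ and $1/2\le NV\le1$. Fix unit vectors $u_1,\dots,u_N\in\R^q$ with $\ip{u_j}{u_k}\le1/4$ for $j\ne k$. They exist by a union bound, because two uniform elements of $\{\pm q^{-1/2}\}^q$ violate this inequality with probability at most $e^{-q/32}\le N^{-2}$. Define
\begin{align*}
R(w)&=\sqrt{1+\|w\|^2}-1,&\kappa(z)&=\frac{\rho^2}{256}\Big(1-\frac{\|z\|^2}{\rho^2}\Big)_+^4,\\
S(v)&=\tfrac45\sqrt{\|v\|^2+1/4},&\psi(t)&=t_+-\tanh(t_+).
\end{align*}

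The parameter is $w=(x,s)\in\R^p\times\R^q$, and $\W=\X_0\times\{0\}$. Thus the block $x$ is meta-learned while the block $s$ starts at zero in every episode, as the context parameters of \cite{zintgraf} do. To draw an episode of the task $\D_h$, draw independent uniform \emph{centers} $c_1,\dots,c_N\in\X$, and then independent \emph{labels} $y_k\sim\mathrm{Bernoulli}(h(c_k))$. The losses are
\begin{align}
f(x,s)&=\frac{R(x)}4+\tau\ln\bigg(\frac1N\sum_{k=1}^N\exp\frac{\kappa(x-c_k)-\ip{u_k}{s}/2}{\tau}\bigg),\label{eq:f}\\
g(x,s)&=\frac\alpha2\,G\Big(\frac{2s}\alpha\Big),\qquad G(v)=S(v)+\sum_{k=1}^Ny_k\,\psi\big(\ip{u_k}{v}-S(v)\big).\label{eq:g}
\end{align}
A gradient step from $(x,0)$ moves the second block to $\frac\alpha2\sum_k\pi_ku_k$, where
\begin{equation}\label{eq:pi}
\pi_k=\frac{\exp(\kappa(x-c_k)/\tau)}{\sum_j\exp(\kappa(x-c_j)/\tau)}.
\end{equation}
The curvature of $f$ is of order $1/\tau$, which is linear in $p$ for constant $\rho$. The next lemma says that this suffices to single out one of exponentially many centers. Proofs are deferred to the appendix.

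\begin{lemma}\label{lem:winner}
For each $x\in\X_0$, with probability at least $1/16$ there is a $k$ such that $\|c_k-x\|\le\rho/2$ and $\pi_k\ge1-10^{-5}$.
\end{lemma}

On the remaining event the step may blend several codewords. This introduces no error, because the centers look the same in distribution from every $x\in\X_0$. We obtain an exact formula, and in particular exact convexity.

\begin{proposition}\label{prop:embed}
The task $\D_h$ has the following properties.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:loss} holds with $d=p+q$ and $M=\max\{1+1/\tau,\,10/\alpha\}$.
\item[(ii)] There are numbers $a\ge c\alpha$ and $b$, and a symmetric probability measure $\nu$ on $\rho\B$, none depending on $h$, such that
\[
F(x,0)=b+a\int h(x+z)\,\nu(dz)\qquad\text{for all }x\in\X_0.
\]
In particular, Assumption~\ref{as:convex} holds.
\item[(iii)] Any $T$ adaptive queries to $\D_h$ can be simulated exactly with at most $T$ calls to $h$. This remains true if the training losses are revealed in full.
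\end{enumerate}
\end{proposition}

\section{Complexity Analysis}

\noindent\textbf{Episode Setting.}
We begin with algorithms that see each episode completely. A simpler family suffices here: a log-cosh training loss and a linear test loss along a common random direction, mixed with a fixed regularizing episode.

\begin{theorem}\label{thm:episodes}
For all $n,d\ge1$, $M\ge1$ and $0<\epsilon\le c\alpha$,
\[
\mathsf E_n(d,M,\epsilon)\ge c\,\frac{n\,(1+\alpha^2\min\{M^2,d\})}{\epsilon^2}.
\]
The bound holds with $\W=\B$.
\end{theorem}

Taking $M=\sqrt d$ and letting $d$ grow rules out the guarantee of \cite[Theorem~1]{cms}. The gap in its proof is in Lemma~1 there, which infers $\|I-\alpha\nabla^2f\|\le1+\alpha\hat H$ from $\nabla^2f\succeq-\hat HI$. That inference also needs $\nabla^2f\preceq(\hat H+2/\alpha)I$. It is valid, for example, under the small-step condition of their Lemma~2.

With $M$ in place of $\hat H$ and batch size one, their bound gives $O((n(1+\alpha M)^2+n^2)/\epsilon^2)$ episodes. By Theorem~\ref{thm:episodes}, this repaired bound is optimal under uniform task sampling whenever $\sqrt n/\alpha\le M\le\sqrt d$. For larger $M$, a different method can use fewer episodes.

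\begin{theorem}\label{thm:upper}
For all $d\ge1$, $M\ge1$ and $0<\epsilon\le1$,
\[
\mathsf Q(d,M,\epsilon)\le C\,\frac{(1+\alpha M)^2}{\epsilon^2},\qquad
\mathsf E_1(d,M,\epsilon)\le C\,\frac{\min\{(1+\alpha M)^2,\,d\}}{\epsilon^2}.
\]
Neither bound uses convexity of $f$ or $g$.
\end{theorem}

The first bound is the classical one for stochastic gradient descent. The bound $Cd/\epsilon^2$ is attained by sampling from a Gibbs distribution of the empirical meta-loss. Hence $\mathsf E_1$ is determined up to absolute constants when $M\le\sqrt d$, and up to constants depending on $\alpha$ for all $M$.

\medskip
\noindent\textbf{Query Setting.}
The Gibbs method inspects every episode on all of $\W$. The next theorem shows that its savings are lost once the inspections are counted.

\begin{theorem}\label{thm:queries}
For all $d\ge1$, $M\ge1$ and $0<\epsilon\le c\alpha$,
\[
\mathsf Q(d,M,\epsilon)\ge c\,\frac{(1+\alpha\min\{M,d\})^2}{\epsilon^2}.
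\]
Consequently $\mathsf Q(d,M,\epsilon)=\Theta((1+\alpha M)^2/\epsilon^2)$ whenever $M\le d$.
\end{theorem}

In this range no form of smoothing, clipping, variance reduction or episode reuse improves on plain MAML in the worst case. Theorem~\ref{thm:queries} uses Proposition~\ref{prop:embed} only for linear $h$ and $\rho=1/2$. Taking $\rho$ small gives the full equivalence.

\begin{theorem}\label{thm:equiv}
Let $0<\epsilon\le c\alpha$. For all $d$ and $M$ we have $\mathsf Q(d,M,\epsilon)\le2\,\mathsf Z(d,\epsilon/6)$. Conversely, if $d\ge Cp\ln(p/\epsilon)$ and $M\ge C(p/\epsilon)^5$, then
\[
\mathsf Q(d,M,\epsilon)\ge\mathsf Z(p,C\epsilon/\alpha).
\]
\end{theorem}

The algorithm behind the upper bound uses each episode once, to evaluate $F_\xi$ at one point, and never computes a meta-gradient. Thus, with only a lower bound on curvature, such algorithms are optimal up to a logarithmic change in dimension and a factor $O(1/\alpha)$ in accuracy.

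To make the upper bound explicit, we use \cite[Theorem~2]{fokkema}. For any convex body in $\R^d$, any fixed convex loss with values in $[0,1]$ and subgaussian noise, it gives a (not necessarily efficient) algorithm whose regret after $T$ calls is at most $d^{3/2}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$ with probability $1-\delta$. Averaging its iterates yields $\mathsf Q(d,\infty,\epsilon)=\tilde O(d^3/\epsilon^2)$.

\section{Extensions}\label{sec:ext}

The feasible set of Section~\ref{sec:construction} has empty interior. This is not the cause of the gap between episodes and queries. On a small enough ball, the centers can serve as their own codewords.

\begin{proposition}\label{prop:ball}
There is an absolute constant $c_0>0$ with the following property. If $\W=c_0\alpha\B$, $\min\{\alpha M,d\}\ge C$ and $0<\epsilon\le c\alpha$, then expected error $\epsilon$ requires at least $c\,\alpha^2\min\{\alpha M,d\}^2/\epsilon^2$ queries.
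\end{proposition}

On this ball stochastic gradient descent uses $O(\alpha^2(1+\alpha M)^2/\epsilon^2)$ queries, so the bound is tight for $C\le\alpha M\le d$. We next return to the data model of \cite{cms}.

\begin{proposition}\label{prop:finite}
The lower bounds in Theorems~\ref{thm:episodes}, \ref{thm:queries} and \ref{thm:equiv} and in Proposition~\ref{prop:ball} hold for tasks that are uniform over finite lists of episodes, with no restriction on the lengths of the lists.
\end{proposition}

\begin{proposition}\label{prop:single}
Every episode $\xi=(f,g)$ satisfying Assumption~\ref{as:loss} can be converted into an episode $(\ell,\ell)$ that satisfies it in dimension $2d+2$ with curvature bound $CM/\alpha$. For every $w\in\B$, the inner step from $(w,0)$ strictly decreases $\ell$, and
\[
F_{(\ell,\ell)}(w,0)=\frac\alpha{256}F_\xi(w)-\frac{7\alpha}{32}.
\]
One query to $(\ell,\ell)$ can be answered with two queries to $\xi$.
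\end{proposition}

An episode $(\ell,\ell)$ is what results when the training and test batches are drawn i.i.d.\ from a point mass, whatever their sizes. For $d\ge4$ and $M\ge C/\alpha$, the lower bounds of Theorems~\ref{thm:episodes}, \ref{thm:queries} and \ref{thm:equiv} therefore hold in the i.i.d.\ model for any number of shots, with constants depending on $\alpha$. They hold even though adaptation helps in every episode.

\section{Conclusion}

Convexity of the meta-objective does not by itself make gradient-based meta-learning dimension-free. For a fixed inner step size, the price of curvature is quadratic up to $M=\sqrt d$ in episodes, and at least up to $M=d$ in queries. With unbounded curvature, the problem is equivalent to derivative-free optimization.

Some questions remain. We have not determined the dependence of the episode complexity on $\alpha$ when $M>\sqrt d$. We also do not obtain the exact query complexity for $M>d$, although Theorem~\ref{thm:equiv} identifies it, for large $M$, with a long-studied question. Finally, the losses in our query lower bounds have exponentially many terms. It would be interesting to find the same behavior in small models.

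\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Auxiliary Lemmas}

For $\theta\in\{\pm1\}^p$, let $\bar\theta=\theta/\sqrt p$, padded with zeros when needed, and let $\theta^{j}$ be $\theta$ with its $j$th sign reversed. For $u,v\in[1/4,3/4]$ we use
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Bernoulli}(u)\,\|\,\mathrm{Bernoulli}(v)\big)\le\frac{(u-v)^2}{v(1-v)}\le6(u-v)^2.
\end{equation}
The first lemma is standard, and we include its short proof.

\begin{lemma}\label{lem:info}
Let $\theta$ be uniform on $\{\pm1\}^p$. Let $P_\theta$ be the law of an algorithm's transcript, including its random seed, and let $\hat w\in\B$ be its output.
\begin{enumerate}
\item[(a)] We have $\E\ip{\bar\theta}{\hat w}\le\big(\frac1p\sum_j\E_\theta\KL(P_\theta\|P_{\theta^j})\big)^{1/2}$.
\item[(b)] If $0<\eta\le1/4$ and the algorithm makes at most $T$ calls to $h_\theta(x)=\frac12-\eta\ip{\bar\theta}{x}$ on $\B$, then $\E\ip{\bar\theta}{\hat w}\le5\eta\sqrt T/p$.
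\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the posterior mean of $\theta$. Then $\E\ip\theta{\hat w}=\E\ip m{\hat w}\le(\sum_j\E m_j^2)^{1/2}$. Let $P_\pm$ be the densities of the transcript given $\theta_j=\pm1$. We have
\[
\E m_j^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.
\]
The squared Hellinger distance on the right is symmetric, jointly convex and at most the KL divergence. Hence $\E m_j^2\le\E_\theta\KL(P_\theta\|P_{\theta^j})$, which proves (a).

For (b), reversing $\theta_j$ changes $h_\theta(x)$ by $2\eta|x_j|/\sqrt p$. The chain rule, \eqref{eq:kl} and $\|x\|\le1$ give $\sum_j\KL(P_\theta\|P_{\theta^j})\le24\eta^2T/p$. Now apply (a).
\end{proof}

The function $R$ is $1$-Lipschitz, has $R(0)=0$ and $\nabla R(0)=0$, and satisfies
\begin{equation}\label{eq:R}
(1+\|w\|^2)^{-3/2}I\preceq\nabla^2R(w)\preceq I.
\end{equation}
Thus $\xi_0=(0,R)$ is an admissible episode, $F_{\xi_0}=R$, and $\nabla^2R\succeq I/3$ on $\B$.

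\begin{lemma}\label{lem:convexify}
Let $\W=r\B$ with $r\le1$. Suppose that a task has a $C^2$ meta-objective $F$ with $\nabla F(0)=-a\bar\theta$, where $a>0$, and $\|\nabla^2F\|\le b$ on $\W$, where $0<b\le1/6$. Replace each episode by $\xi_0$ with probability $3b$. The new meta-objective $\tilde F$ is convex on $\W$, and with $t=\min\{r,a/(8b)\}$,
\[
\tilde F(w)-\min_\W\tilde F\ge(1-3b)\,a\,\big(t/2-\ip{\bar\theta}w\big)\qquad\text{for all }w\in\W.
\]
\end{lemma}

\begin{proof}
We have $\tilde F=(1-3b)F+3bR$, so $0\preceq\nabla^2\tilde F\preceq4bI$ on $\W$. Put $a'=(1-3b)a\ge a/2$. Convexity gives $\tilde F(w)\ge\tilde F(0)-a'\ip{\bar\theta}w$. The upper Hessian bound gives $\tilde F(t\bar\theta)\le\tilde F(0)-a't+2bt^2\le\tilde F(0)-a't/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:winner}}

\begin{proof}
Write $r_k=\|c_k-x\|/\rho$, $\beta(r)=(1-r^2)_+^4$ and $A=\rho^2/(256\tau)=100p\log_2(2/\rho)\ge200p$. The weights $\pi_k$ are proportional to
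\[
e_k=\exp\big(A(\beta(r_k)-\beta(1/2))\big).
\]
Since $x+\rho\B\subseteq\X$, the independent variables $v_k=(2r_k)^p$ have constant density $V$ on $[0,2^p]$.

For $r\in[0,1]$, comparing $(1-r^2)^3$ with $(3/4)^3$ shows that $\beta(r)-\beta(1/2)$ has the sign of $1-4r^2$ and absolute value at least $|1-4r^2|/10$. We draw two conclusions.

First, if $v_k\le1/2$, then $1-4r_k^2\ge1-4^{-1/p}\ge3/(4p)$, and so $e_k\ge e^{15}$.

Second, if $1/2<r_k\le1$, then $4r_k^2-1\ge2\ln(2r_k)$, and so $e_k\le(2r_k)^{-A/5}\le v_k^{-2}$. If $r_k>1$, then $\beta(r_k)=\beta(1)$, and so $e_k\le2^{-A/5}\le(\rho/2)^p\le V$. Therefore
\[
\E\big[e_k\mathbf 1\{v_k>1\}\big]\le V\int_1^\infty v^{-2}\,dv+V=2V.
\]

Let $\mathcal A_k$ be the event that $v_k\le1/2$, that $v_j>1$ for all $j\ne k$, and that $\sum_{j\ne k}e_j\mathbf 1\{v_j>1\}\le20$. The first condition has probability $V/2$ and is independent of the other two. The second has probability $(1-V)^{N-1}\ge1/e$. By Markov's inequality, the third fails with probability at most $2NV/20\le1/10$. Thus $\Prob(\mathcal A_k)\ge V/8$. These events are disjoint, so their union has probability at least $NV/8\ge1/16$. On $\mathcal A_k$ we have $r_k\le1/2$ and $1-\pi_k\le20e^{-15}\le10^{-5}$.
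\end{proof}

\section{Proof of Proposition~\ref{prop:embed}}

\subsection{Regularity}

\begin{proof}
The function $\kappa$ is $C^3$. With $r=\|z\|/\rho$,
\begin{equation}\label{eq:kappa}
\nabla\kappa(z)=-\tfrac1{32}(1-r^2)_+^3\,z,\qquad
\nabla^2\kappa(z)=-\tfrac1{32}(1-r^2)_+^3I+\tfrac3{16}(1-r^2)_+^2\frac{zz^\top}{\rho^2}.
\end{equation}
Let $t_k(x,s)=R(x)/4+\kappa(x-c_k)-\ip{u_k}s/2$, so that $f=\tau\ln(\frac1N\sum_ke^{t_k/\tau})$. The support of $\kappa(\cdot-c_k)$ lies in $\frac32\B$, where $\nabla^2R/4\succeq I/32$ by \eqref{eq:R}. Hence $0\preceq\nabla^2t_k\preceq I$ everywhere. Also $\|\nabla t_k\|\le\frac14+\frac1{64}+\frac12\le1$.

The gradient of $f$ is a weighted mean of the $\nabla t_k$. Its Hessian is the same weighted mean of the $\nabla^2t_k$, plus $1/\tau$ times the weighted covariance of the $\nabla t_k$. So $f$ is convex and $1$-Lipschitz, with $\nabla^2f\preceq(1+1/\tau)I$. Moreover $0\le f(0)\le\rho^2/256$.

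For $g$, let $\phi_k(v)=\ip{u_k}v-S(v)$ and $U_k=\{v:\phi_k(v)\ge0\}$. These closed sets are pairwise disjoint. Indeed, a point of $U_j\cap U_k$ would satisfy $\ip{u_j+u_k}v\ge2S(v)>\frac85\|v\|$, whereas $\|u_j+u_k\|\le\sqrt{5/2}<\frac85$. Consequently,
\begin{equation}\label{eq:local}
\text{every point has a neighborhood on which }G=S+y_k\psi(\phi_k)\text{ for a single }k,
\end{equation}
where neither the neighborhood nor $k$ depends on the labels. The function $\psi$ is $C^2$ with $\psi',\psi''\in[0,1]$. On such a neighborhood,
\[
\nabla G=(1-y_k\psi')\nabla S+y_k\psi'u_k,\qquad
\nabla^2G=(1-y_k\psi')\nabla^2S+y_k\psi''\,\nabla\phi_k\nabla\phi_k^\top,
\]
with the derivatives of $\psi$ evaluated at $\phi_k$. Since $\|\nabla S\|\le\frac45$ and $0\preceq\nabla^2S\preceq\frac85I$, we get $\|\nabla G\|\le1$ and $0\preceq\nabla^2G\preceq5I$. Hence $g$ is convex and $1$-Lipschitz, with $\nabla^2g\preceq(10/\alpha)I$ and $g(0)=\alpha/5$.
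\end{proof}

\subsection{The Meta-Objective}

\begin{proof}
Fix $x\in\X_0$, and let $\bar u=\sum_k\pi_ku_k$ and $\psi_k=\psi(\phi_k(\bar u))$. By \eqref{eq:f}--\eqref{eq:pi},
\begin{equation}\label{eq:metaloss}
F_\xi(x,0)=\frac\alpha2\Big(S(\bar u)+\sum_ky_k\psi_k\Big).
\end{equation}

We first check that only nearby centers contribute. Suppose that $\psi_k>0$, and let $m=\ip{u_k}{\bar u}$. Then $m>\frac45\sqrt{m^2+1/4}$, so $m>2/3$. Since $m\le\pi_k+(1-\pi_k)/4$, we get $\pi_k>1/2$. A center with $\kappa(x-c_k)=0$ has the smallest possible weight, which is at most $1/N\le1/2$. So $\|c_k-x\|<\rho$.

Let $z_k=c_k-x$ if $\|c_k-x\|<\rho$, and let $z_k$ be a dummy symbol otherwise. Because $x+\rho\B\subseteq\X$, the law of $(z_1,\dots,z_N)$ does not depend on $x$. It is also invariant under negating all the offsets. The quantities $\pi_k$, $\bar u$ and $\psi_k$ are fixed functions of $(z_1,\dots,z_N)$ that are unchanged by this negation. Therefore
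\[
b=\frac\alpha2\E S(\bar u),\qquad a=\frac\alpha2\E\sum_k\psi_k,\qquad
\nu(U)=\frac\alpha{2a}\E\sum_k\psi_k\mathbf 1\{z_k\in U\}
\]
depend on neither $x$ nor $h$.

On the event of Lemma~\ref{lem:winner} we have $\ip{u_k}{\bar u}\ge1-2\cdot10^{-5}$ and $S(\bar u)\le\frac45\sqrt{5/4}<0.895$. Hence $a\ge\alpha\psi(1/10)/32>0$, and $\nu$ is a symmetric probability measure on $\rho\B$. Given the centers, $y_k$ has mean $h(x+z_k)$ whenever $\psi_k>0$. Taking expectations in \eqref{eq:metaloss} gives the formula in (ii). Its right side is convex in $x$, since it averages translates of $h$.
\end{proof}

\subsection{Simulation}

\begin{proof}
For each new episode, the simulator draws the centers itself. This determines $f$ without any call. By \eqref{eq:local}, the answer to a query depends on at most one label $y_k$, whose index is determined by the query point. If that label has not been drawn yet, the simulator obtains it by calling $h$ at $c_k$, and stores it. The labels are independent given the centers, so drawing them on demand does not change the law of the transcript.
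\end{proof}

\section{Proof of Theorem~\ref{thm:episodes}}

\begin{proof}
Let tasks $2,\dots,n$ consist of the constant episode $(0,-1)$. In both families below $F_1\ge-1$ on $\B$, so the error equals the suboptimality for task~1. A draw carries information about $\theta$ only if it comes from task~1, which happens with probability $1/n$.

\emph{The term $n/\epsilon^2$.} Let $\theta\in\{\pm1\}$ and $\eta=4\epsilon\le1/2$. Take $f=0$ and $g(w)=-yw_1$, where $y\in\{\pm1\}$ has mean $\eta\theta$. The error is $\eta(1-\theta\hat w_1)$. By Lemma~\ref{lem:info}(a) and \eqref{eq:kl}, $\E\theta\hat w_1\le\eta\sqrt{6T/n}$. The expected error is thus at least $2\epsilon$ if $T\le n/(24\eta^2)$.

\emph{The curvature term.} Let $p=\min\{d,\lfloor M^2\rfloor\}\ge\frac12\min\{d,M^2\}$. If $\alpha\sqrt p<2$, the first part already proves the theorem, so assume that $\alpha\sqrt p\ge2$. Let $\eta=3200\epsilon/\alpha\le1/6$ and $\theta\in\{\pm1\}^p$. Draw $\omega$ uniformly from $\{\pm1\}^p\times\{0\}^{d-p}$, and then $y\in\{\pm1\}$ with mean $\eta\sin\ip\omega{\bar\theta}$. Set
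\[
f(w)=\frac{\ln\cosh\ip\omega w}{\sqrt p},\qquad g(w)=\frac{y\ip\omega w}{\sqrt p}.
\]
Both functions are convex and $1$-Lipschitz, both vanish at zero, and $\nabla^2f\preceq\sqrt p\,I\preceq MI$. With $\sigma(t)=\tanh t-t/(\alpha\sqrt p)$, direct substitution gives
\[
F_\xi(w)=-\alpha y\,\sigma(\ip\omega w),\qquad F(w)=-\alpha\eta\,\E\big[\sin\ip\omega{\bar\theta}\;\sigma(\ip\omega w)\big].
\]
Since $|\sigma''|\le1$ and $\E\omega\omega^\top\preceq I$, we have $\|\nabla^2F\|\le\alpha\eta$. Independence of the coordinates gives $\E[\omega_j\sin\ip\omega{\bar\theta}]=\theta_j\sin(p^{-1/2})\cos^{p-1}(p^{-1/2})$ for $j\le p$. Hence $\nabla F(0)=-a\bar\theta$, where
\[
a=\alpha\eta\,\sigma'(0)\cdot\sqrt p\sin(p^{-1/2})\cdot\cos^{p-1}(p^{-1/2})\in[\alpha\eta/5,\ \alpha\eta].
\]
Here we used $\sigma'(0)\ge\frac12$, $\sqrt p\sin(p^{-1/2})\ge\sin1$, and $\cos^{p-1}(p^{-1/2})\ge(1-\frac1{2p})^{p-1}\ge\frac12$.

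Let task~1 be the mixture from Lemma~\ref{lem:convexify} with $b=\alpha\eta$ and $r=1$, so that $t\ge1/40$. Its meta-objective is convex and vanishes at zero, so it is at least $-a\ge-1$ on $\B$. Reversing one sign of $\theta$ changes $\Prob(y=1\mid\omega)$ by at most $\eta/\sqrt p$. By Lemma~\ref{lem:info}(a) and \eqref{eq:kl},
\[
\E\ip{\bar\theta}{\hat w}\le\eta\sqrt{\frac{6T}{np}}\le\frac1{160}\qquad\text{if }T\le\frac{np}{153600\,\eta^2}.
\]
For such $T$, Lemma~\ref{lem:convexify} gives expected error at least $\frac12\cdot\frac{\alpha\eta}5\cdot\frac1{160}=2\epsilon$. So $T\ge cn\alpha^2p/\epsilon^2$ is necessary. The larger of the two lower bounds is at least their mean.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For $M<\infty$, two queries give $\nabla F_\xi(w)=(I-\alpha\nabla^2f(w))\nabla g(w-\alpha\nabla f(w))$. This is an unbiased estimate of $\nabla F(w)$ with norm at most $1+\alpha M$. After $T$ steps, averaged projected stochastic gradient descent has expected error at most $\mathrm{diam}(\W)(1+\alpha M)/\sqrt T$ \cite{nemirovski}. It remains to prove that $\mathsf E_1\le Cd/\epsilon^2$.

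Let $\hat F$ be the mean of $F_\xi$ over $T$ episodes. Output a sample from the density $\hat\mu=e^{-\lambda\hat F}/\hat Z$ on $\W$, with respect to Lebesgue measure on its affine hull. For the analysis, subtract a common constant from $F$ and $\hat F$ so that $\min_\W F=F(w^*)=0$. Let $Z_\lambda=\int_\W e^{-\lambda F}$ and $\mu_\lambda=e^{-\lambda F}/Z_\lambda$.

For each $w$, Hoeffding's lemma gives $\E e^{\lambda(F-\hat F)(w)}\le e^{9\lambda^2/(2T)}$. By the Donsker--Varadhan inequality and Jensen's inequality,
\[
\lambda\,\E\int(F-\hat F)\,d\hat\mu\le\E\,\KL(\hat\mu\|\mu_{\lambda/2})+\frac{9\lambda^2}{2T}.
\]
Substituting $\KL(\hat\mu\|\mu_{\lambda/2})=\int(\lambda F/2-\lambda\hat F)\,d\hat\mu+\ln Z_{\lambda/2}-\ln\hat Z$, we obtain
\[
\frac\lambda2\,\E\int F\,d\hat\mu\le\ln Z_{\lambda/2}-\E\ln\hat Z+\frac{9\lambda^2}{2T}.
\]
Jensen's inequality gives $\ln\hat Z\ge\ln Z_\lambda+\lambda\int(F-\hat F)\,d\mu_\lambda$, so $\E\ln\hat Z\ge\ln Z_\lambda$. Convexity gives $F((w+w^*)/2)\le F(w)/2$, so restricting the integral to $(\W+w^*)/2$ shows that $Z_\lambda\ge2^{-d}Z_{\lambda/2}$. The expected error is therefore at most $2d\ln2/\lambda+9\lambda/T$. For $\lambda=\sqrt{dT}/3$ this is at most $8\sqrt{d/T}$.
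\end{proof}

\section{Proof of Theorem~\ref{thm:queries}}

\begin{proof}
Use Proposition~\ref{prop:embed} with $\X=\B$, $\X_0=\frac12\B$ and $\rho=\frac12$. Then $p+q\le91p$ and $1+1/\tau\le C_0p$ for an absolute constant $C_0\ge91$. Let $p=\lfloor\min\{M,d\}/C_0\rfloor$. If $p=0$ or $M<10/\alpha$, then $\alpha\min\{M,d\}\le C_0$, and the claim follows from $\mathsf Q\ge\mathsf E_1\ge c/\epsilon^2$.

Otherwise the construction is admissible, after padding with unused coordinates. Apply it to the function $h_\theta$ of Lemma~\ref{lem:info}(b), with $\eta=8\epsilon/a\le1/4$. Since $\nu$ is symmetric and $h_\theta$ is affine, $F(x,0)=b+ah_\theta(x)$. The error of $(\hat x,0)$ is therefore $a\eta(\frac12-\ip{\bar\theta}{\hat x})$.

By Proposition~\ref{prop:embed}(iii) and Lemma~\ref{lem:info}(b), an algorithm with $T\le p^2/(400\eta^2)$ queries has $\E\ip{\bar\theta}{\hat x}\le1/4$. Its expected error is at least $a\eta/4=2\epsilon$. Since $a\ge c\alpha$, we get $\mathsf Q\ge c\alpha^2p^2/\epsilon^2$. Together with $\mathsf Q\ge c/\epsilon^2$, this proves the lower bound. The matching upper bound is in Theorem~\ref{thm:upper}.
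\end{proof}

\section{Proof of Theorem~\ref{thm:equiv}}

\begin{proof}
For the upper bound, two queries to a fresh episode give $F_\xi(w)\in[-3,3]$. A Bernoulli variable with mean $(F_\xi(w)+3)/6$ is then a call to the convex function $(F+3)/6$ on $\W$. Minimizing this function to accuracy $\epsilon/6$ solves \eqref{eq:problem} to accuracy $\epsilon$.

For the lower bound, let $\X$ be a convex body. We may assume that its dimension is exactly $p$, since the hypotheses are weaker for smaller $p$. By John's theorem \cite{john}, after an affine change of variables $\frac1p\B\subseteq\X\subseteq\B$. Put
\[
\delta=\epsilon/\alpha\le1/2,\qquad\X_0=(1-\delta)\X,\qquad\rho=\delta^2/p.
\]
Convexity gives $\X_0+\frac\delta p\B\subseteq\X$, so Proposition~\ref{prop:embed} applies to any convex $h:\X\to[0,1]$. Because $\delta\ge\epsilon$, the resulting dimension is at most $Cp\ln(p/\epsilon)$. The curvature is at most $C(p^3\epsilon^{-4}\ln(p/\epsilon)+1/\alpha)\le C(p/\epsilon)^5$.

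Let $h_\nu(x)=\int h(x+z)\,\nu(dz)$. For $x\in\X_0$ and $\|z\|\le\rho$, the point $x+z/\delta$ lies in $\X$. Hence
\[
h(x+z)\le(1-\delta)h(x)+\delta h(x+z/\delta)\le h(x)+\delta.
\]
With Jensen's inequality and the symmetry of $\nu$, this gives $h\le h_\nu\le h+\delta$ on $\X_0$. Also $h((1-\delta)x)\le h(x)+\delta$ for $x\in\X$, so $\inf_{\X_0}h_\nu\le\inf_\X h+2\delta$.

Now simulate on $\D_h$ an algorithm that achieves expected error $\epsilon$ with $\mathsf Q(d,M,\epsilon)$ queries. The simulation makes at most that many calls. The output $(\hat x,0)$ satisfies
\[
\E h(\hat x)\le\E h_\nu(\hat x)\le\inf_{\X_0}h_\nu+\epsilon/a\le\inf_\X h+C\epsilon/\alpha.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:ball}}

\begin{proof}
We first work in $\R^p$, with step size $1$ and feasible set $\frac1{64}\B$. We rescale at the end.

\emph{The episodes.} Take $\X=\B$ and $\rho=1/4$ in \eqref{eq:params}. Draw centers and labels as in Section~\ref{sec:construction}, using the function $h_\theta$ of Lemma~\ref{lem:info}(b). Let $I_k$ indicate that every other center is at distance more than $1/32$ from $c_k$.

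Let $R_1$ be a smooth radial convex function equal to $\|w\|^2/2$ on $2\B$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on $\frac1{128}\B$ and supported in $\frac1{64}\B$. Choose their radial profiles independently of $p$, with that of $R_1$ eventually linear. Their gradients and Hessians are then bounded by absolute constants. With $\mu=27/2048$, define
\begin{align*}
f(w)&=R_1(w)+\tau\ln\Big(\frac1N\sum_ke^{\kappa(w-c_k)/\tau}\Big),\\
g(v)&=C_1R(v)+\sum_kI_k(2y_k-1)\,\chi(c_k+v/\mu).
\end{align*}
As in the proof of Proposition~\ref{prop:embed}(i), $f$ is convex and $C$-Lipschitz with curvature at most $Cp$. The nonzero summands in $g$ have disjoint closed supports inside $\B$, and their Hessians are bounded by an absolute constant. By \eqref{eq:R}, $g$ is convex for a large enough absolute constant $C_1$. Its gradient and Hessian are bounded by absolute constants. Each query involves at most one label, whose index is determined by the centers and the query point. So each query can be simulated with one call to $h_\theta$.

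\emph{The meta-objective.} For $w\in\frac1{64}\B$, write $z_k=c_k-w$ and $r_k=\|z_k\|/\rho$. By \eqref{eq:kappa},
\[
w-\nabla f(w)=-\mu\bar z,\qquad\bar z=\frac{64}{27}\sum_k\pi_k(1-r_k^2)_+^3z_k,\qquad\|\bar z\|\le0.6.
\]
At this point the $k$th bump equals $\chi(w+z_k-\bar z)$, which vanishes unless $\|z_k\|\le0.6+1/32$. For such $k$, the indicator $I_k$ is determined by the offsets of norm less than $0.7$, and so is $\bar z$. We may thus discard all other offsets and compute the $I_k$ from those that remain. The joint law of the remaining offsets does not depend on $w$ and is orthogonally invariant. Taking expectations under this fixed law,
\[
F(w)=C_1\E R(-\mu\bar z)-2\eta\,\E\sum_kI_k\,\chi(w+z_k-\bar z)\,\ip{\bar\theta}{w+z_k}.
\]
The first term is constant. The summands have disjoint supports as functions of $w$, so $\|\nabla^2F\|\le C_2\eta$ for an absolute constant $C_2$. Moreover $\nabla F(0)=-2\eta(\gamma I+\Gamma)\bar\theta$, where
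\[
\gamma=\E\sum_kI_k\chi(z_k-\bar z),\qquad\Gamma=\E\sum_kI_k\nabla\chi(z_k-\bar z)z_k^\top.
\]
The matrix $\Gamma$ commutes with all orthogonal maps, so it is a multiple of the identity. Its trace is at most $\sup\|\nabla\chi\|$ in absolute value. Hence $\|\Gamma\|\le C/p$.

To bound $\gamma$, take the index $k$ from Lemma~\ref{lem:winner}. Some center has $r_j<0.499$ with probability at most $NV(0.998)^p\le0.998^p$. Some center with $r_j\le1/2$ has $I_j=0$ with probability at most $(NV)^24^{-p}\le4^{-p}$. Outside these events, $I_k=1$ and $\frac{64}{27}(1-r_k^2)^3\in[1,1.005]$. It follows that $\|z_k-\bar z\|\le0.005/8+1.2\cdot10^{-5}<1/128$. Thus $\gamma\ge1/16-0.998^p-4^{-p}$. For $p$ above an absolute constant, we conclude that $\nabla F(0)=-a\bar\theta$ with $a\ge\eta/10$, where $a$ does not depend on $\theta$.

\emph{The lower bound.} For $\eta\le c$, apply Lemma~\ref{lem:convexify} with $r=1/64$ and $b=C_2\eta$. The mixed task has a convex meta-objective, and $t$ is bounded below by an absolute constant. By Lemma~\ref{lem:info}(b), $T\le cp^2/\eta^2$ queries leave $\E\ip{\bar\theta}{\hat w}\le t/4$. The expected error is then at least $c\eta$.

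\emph{Rescaling.} Let $K\ge1$ be an absolute constant such that all losses of the mixed task are $K$-Lipschitz, have absolute value at most $K$ at zero, and have curvature at most $Kp$. Replace each loss $\varphi$ by $w\mapsto\alpha K^{-2}\varphi(Kw/\alpha)$. The new losses satisfy Assumption~\ref{as:loss} with curvature bound $Kp/\alpha$. With step size $\alpha$, the new meta-objective is $\alpha K^{-2}\tilde F(Kw/\alpha)$ on the ball of radius $\alpha/(64K)$. Choose $p=\min\{d,\lfloor\alpha M/K\rfloor\}$, let the losses ignore the other coordinates, and take $\eta=C\epsilon/\alpha$. This gives the claim with $c_0=1/(64K)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Fix an algorithm that uses at most $T$ episodes and has expected error at most $\epsilon$ on all admissible problems given by finite lists. It suffices to show that it has the same guarantee on each hard task $\D$ constructed above. In Theorem~\ref{thm:episodes} we apply the argument to task~1, since the other tasks are point masses.

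In each construction, $F_\xi$ is $C^2$, and its first two derivatives are bounded uniformly over $\xi$ and $w\in\W$. Fix a rational $\gamma\in(0,1)$. For $m$ with $\gamma m$ an integer, form a list from $m$ independent episodes of $\D$ and $\gamma m$ copies of $\xi_0$. Its meta-objective is $F'=(\hat F_m+\gamma R)/(1+\gamma)$, where $\hat F_m$ is the mean of the $m$ sampled meta-losses.

By the uniform law of large numbers for bounded continuous functions on a compact set, $\hat F_m$ and $\nabla^2\hat F_m$ converge uniformly on $\W$ to $F$ and $\nabla^2F$, almost surely. Along the affine hull of $\W$ we have $\nabla^2F\succeq0$ and $\nabla^2R\succeq I/3$. So with probability tending to one, $F'$ is convex on $\W$ and $|F'-F|\le5\gamma$ there. On such a list, the algorithm's expected error measured with $F$ is at most $\epsilon+10\gamma$.

Averaged over the list, $T$ draws from it are independent draws from $\D$, unless they hit an appended episode or repeat an index. This has probability at most $\gamma T+T^2/m$. Errors are at most $6$, so the expected error on $\D$ is at most $\epsilon+10\gamma+6\gamma T+o(1)$ as $m\to\infty$. Finally let $\gamma\to0$.
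\end{proof}

\section{Proof of Proposition~\ref{prop:single}}

\begin{proof}
Let $\lambda=\alpha/64$. Fix a smooth convex function $\zeta$ with $\zeta(u)=u_+$ for $|u|\ge1$. On variables $(w,s,r,t)\in\R^d\times\R^d\times\R\times\R$, define
\begin{gather*}
A=\lambda f(w+s/\lambda)+r,\qquad B=\lambda g\big(w+(4-\lambda)s\big)-r-8\lambda,\\
\ell=\frac14\Big(B+\lambda\,\zeta\Big(\frac{A-B}\lambda\Big)\Big)+\frac t2.
\end{gather*}
The expression in parentheses is convex and nondecreasing in $(A,B)$, so $\ell$ is convex. We have $\|\nabla A\|,\|\nabla B\|\le2$ and $0\le\zeta'\le1$, so $\ell$ is $1$-Lipschitz. The chain rule gives $\|\nabla^2\ell\|\le CM/\lambda$. The value and first two derivatives of $\ell$ at a point require one query for $f$ and one for $g$.

At $(w,0,0,0)$ with $w\in\B$, we have $A-B\ge8\lambda-4\lambda>\lambda$. So $\ell=A/4+t/2$ near this point. In particular $|\ell(w,0,0,0)|\le\alpha/128$, and the inner step leads to
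\[
w'=w-\tfrac{\alpha\lambda}4\nabla f(w),\qquad s'=-\tfrac\alpha4\nabla f(w),\qquad r'=-\tfrac\alpha4,\qquad t'=-\tfrac\alpha2.
\]
Here $w'+(4-\lambda)s'=w-\alpha\nabla f(w)$. At the new point,
\[
B=\lambda F_\xi(w)+8\lambda\ge5\lambda,\qquad A\le\lambda(1+\|w'\|)+\|s'\|-\alpha/4\le3\lambda.
\]
Hence $\ell=B/4-\alpha/4=\frac\alpha{256}F_\xi(w)-\frac{7\alpha}{32}$ there. This is less than $-\alpha/128$, so the step decreases $\ell$.
\end{proof}

\end{document}
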